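# Bandits for Two Taxonomies: The Optimal Learning Curve and a Prior-free Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online matching of pages to ads when both are organized as taxonomies and every pair of classes contributes a random effect to the click rate. For taxonomies of fixed depth, we determine the Bayes-optimal learning curve, up to a polylogarithmic factor in time and an arbitrarily small error in click rate. The curve is governed by an explicit *search cost*, a max–min formula over the resolutions at which the two taxonomies can be viewed. No policy finds ads whose cost greatly exceeds its budget. A single policy, which knows neither the distributions of the effects nor the link functions, does as well as every ad whose cost is well below its budget. The result holds for arbitrary tree shapes, traffic patterns and bounded effect distributions, including horizons at which almost no page-ad pair has been tried.

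## 1 Introduction

Suppose that items from a set $\mathcal S$ arrive at random, and that each must be paired at once with an item from a set $\mathcal A$. A pairing succeeds with an unknown probability. Both sets are too large to explore, but each comes with a taxonomy, and related pairs tend to behave alike. How quickly can a good matching be learned?

Pandey, Agarwal, Chakrabarti and Josifovski [16] posed this problem for content match, where $\mathcal S$ consists of pages, $\mathcal A$ consists of ads, and a success is a click. They designed a policy for two levels of each taxonomy, argued that it converges, and studied its early behavior by simulation. They left open a finite sample analysis and an extension to entire taxonomies, for which they suggested moving from coarse levels to fine ones.

Three features make these questions difficult.

- *Short horizons.* The period of interest ends long before each pair can be tried. Bounds that grow with the number of pairs say little about it.
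- *Two directions of refinement.* One can refine the page classes or the ad classes, and the choices interfere. Sending different pages to different ad groups splits the traffic available for searching inside each group.
- *Unknown tails.* The gain may come from a few unusually good classes. The right search depends on how rare these are at each resolution, which is not known in advance.

### 1.1 Our contributions

We answer both questions in a random-effects model with interactions at all resolutions.

1. We give a formula for the cost of finding an ad of a given quality for a given page, and prove that it bounds **every** adaptive policy, including those that know the prior.
2. We give one prior-free policy that attains the formula. Whatever click rate the best policy for the true prior reaches after $n$ impressions, ours nearly reaches after $n$ times a polylogarithmic factor.
3. We derive the exact limiting learning curve for large regular taxonomies. The formula also shows that a single coarse-to-fine sequence of resolutions can cost polynomially more than the best schedule.

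Section 2 presents the model and the formula, and Section 3 the policy and the main theorem. Section 4 works out examples. Sections 5 and 6 cover related work and limitations. Proofs are in the appendix.

## 2 Overview

### 2.1 A random-effects formulation of content match

The pages $\mathcal S$ are the leaves of a rooted tree, all at depth $D\ge0$. The ads $\mathcal A$ are the leaves of another, all at depth $E\ge1$. Nodes are called *classes*. We write $s_i$ and $a_j$ for the ancestors of $s$ and $a$ at depths $i$ and $j$.

A *block* is a pair $(u,v)$ of a page class and a non-root ad class. Its *resolution* is the pair of their depths. Let $R=(D+1)E$ be the number of resolutions, and let $N=|\mathcal S||\mathcal A|$.

Every block has an *effect* $W(u,v)\ge0$, drawn once at the start. The effects are independent. The law of $W(u,v)$ may depend arbitrarily on $u$ and on the depth of $v$. Let $\bar W(u,v)$ be the sum of the effects of all blocks containing $(u,v)$, itself included. We normalize so that these sums never exceed 1. The click-through rate (CTR) of ad $a$ on page $s$ is $\rho\,\mu(s,a)$, where

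$$\mu(s,a)=\varphi_s\big(\bar W(s,a)\big)=\varphi_s\Big(\sum_{i=0}^{D}\sum_{j=1}^{E}W(s_i,a_j)\Big).$$

The scale $\rho\in(0,1]$ may be arbitrarily small, which models rare clicks. Each link $\varphi_s:[0,1]\to[0,1]$ has difference quotients in $[\kappa,1/\kappa]$, for some $\kappa\in(0,1]$. Additive, log-linear and logistic models with bounded effects are all of this form. The log-linear version was introduced for offline CTR estimation in [2].

Pages arrive independently with law $\nu$. At each impression a policy shows one ad and sees whether it is clicked. Our policy knows the trees, $\nu$, $\rho$ and $\kappa$, but not the laws or the links.

The benchmark is

$$\mathrm{Opt}(n)=\sup\ \mathbb E\big[\mu(s,a)\text{ at impression }n+1\big],$$

where the supremum is over all policies, which may know the laws and the links. Expectations include the draw of the effects. The benchmark pays nothing for exploration. In particular, no policy earns more than $n\rho\,\mathrm{Opt}(n)$ expected clicks in $n$ impressions.

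### 2.2 Dealing with irregular taxonomies

The average CTR of a block can be dominated by one busy child, a danger noted in [16]. We avoid it by cutting the taxonomies into pieces. Let $H$ be a polylogarithmic integer, fixed in Section 3.

A set of leaves spans a subtree. Call a level of this subtree *trivial* if every node on the level above has exactly one child.

- A set of pages is *wide* if, on each nontrivial level below the root, every node has at most $1/H$ of its parent's traffic. Only pages in the set count toward traffic.
- A set of ads is *wide* if nodes of equal depth have equally many children, and for non-root internal nodes this number is 1 or at least $H$.

Lemma A.1 partitions the ads, and all pages except a set of negligible traffic, into polylogarithmically many wide *pieces*. Fix such a partition. A taxonomy that is already wide is kept as one piece.

In each piece, merge every trivial level into the level above, except ad level 1, and add up the merged effects. A page piece and an ad piece then form an instance of the same model, with at most $R$ resolutions. **From now on, classes, blocks, depths and $E$ refer to such a pair of pieces**, unless we say "original". We write $\nu(u)$ for the total arrival probability of the piece's pages below $u$. The ad piece has branching numbers $b_j$, and $B_l=b_1\cdots b_l$ classes at depth $l$.

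### 2.3 The search cost of an ad

The *rarity* of a block is the probability that an independent copy of its effect is at least as large as the realized one. Like any p-value, it is at most $y$ with probability at most $y$.

Write $[k,l]=\{0,\dots,k\}\times\{1,\dots,l\}$. Fix a page $s$ and a page depth $d$. A *staircase* is a subset of $[d,E]$ that contains $[k,l]$ whenever it contains $(k,l)$. For an array $q\in(0,1]^{[d,E]}$ and a set $X$ of resolutions, put $q(X)=\prod_{c\in X}q_c$. Define

$$M_l=\max_{e\ge l}\frac{B_l}{B_e\,q([d,e])},\qquad
\tau_d(s,q)=\max_{\lambda}\ \min_{(k,l)\in[d,E]\setminus\lambda}\ \frac{M_l\;q(\lambda\cap[k,l])}{\nu(s_k)},\tag{2.1}$$

where $\lambda$ ranges over staircases other than $[d,E]$, including the empty one. The **search cost** $\tau_d(s,a)$ is (2.1) with $q_{ij}$ equal to the rarity of $(s_i,a_j)$.

The formula reads as follows. To find an ad as good as $a$ in every effect, one starts from about $M_l$ classes at depth $l$. Once the resolutions in $\lambda$ have been screened, a fraction $q(\lambda\cap[k,l])$ of them remain candidates for $s_k$. These must be tested on a fraction $\nu(s_k)$ of the traffic, after which $[k,l]$ joins $\lambda$.

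Thus $\tau_d$ is the cost of the most expensive step in the best *schedule* of resolutions. Always taking the cheapest next step achieves it. Conversely, the first step at which a schedule leaves the maximizing $\lambda$ costs at least this much.

The identity

$$M_l\,q(\lambda\cap[k,l])=\max_{e\ge l}\frac{B_l/B_e}{q\big([d,e]\setminus(\lambda\cap[k,l])\big)}\tag{2.2}$$

shows that $\tau_d$ is nonincreasing in each $q_c$. It also shows that changing each entry by at most a factor 2 changes $\tau_d$ by at most a factor $2^R$. Taking $\lambda=[d,E]\setminus\{(d,E)\}$ gives $\tau_d\ge1/\nu(s_d)$.

Let $\mu_d(s,a)$ be the conditional mean of $\mu(s,a)$ given the effects at page depths at most $d$. For fixed $s$ it is an increasing function of $\bar W(s_d,a)$, the same for all ads, with slope at most $1/\kappa$. The value of the best affordable ad is

$$V(T)=\sum_s\nu(s)\,\max_d\ \mathbb E\,\max\{\mu_d(s,a):a\in\mathcal A,\ \tau_d(s,a)\le T\}.\tag{2.3}$$

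The sum is over pages that lie in a piece, and an empty maximum is 0. The function $V$ is nondecreasing.

### 2.4 High-level description of the method

The best schedule depends on unknown rarities. Our policy never estimates them. Each page class groups the ad classes by what has been measured about them so far. It then tests a quota from every group, with the quota proportional to its traffic. All page classes choose within groups by one fixed priority order, so measurements made at one resolution concern the ads that other resolutions need.

## 3 Proposed Signature Policy

Given $\varepsilon\in(0,1/2]$, set

$$\delta=\frac1{\lceil16/\varepsilon\rceil},\quad L=\Big\lceil\log_2\frac{RN}{\delta}\Big\rceil,\quad \gamma=\frac{\kappa\delta}{R(L+2)},\quad \eta=\frac{\kappa\gamma}{12},\quad H=\Big\lceil\frac{4RL}{\eta^2}\Big\rceil,$$

$$J=(5H)^R,\qquad g=\frac{2J(2/\gamma+2)^R}{\delta},\qquad K=g^2\Big(\frac{4LR}{\delta}\Big)^R.$$

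### 3.1 Estimation Step

To *measure* a block $(u,v)$, show a uniformly random ad from $v$ on each of $n_0=\lceil5H/\rho\rceil$ arrivals from $u$. Divide the number of clicks by $\rho n_0$, clip the result to $[0,1]$, and round it down to a multiple of $\eta$. This is the block's *record*. An unmeasured block has a blank record.

The *signature* of $v$ at $u$ is the array of records of all blocks containing $(u,v)$. At a given resolution there are at most $I=(1/\eta+2)^R$ signatures.

### 3.2 Allocation Step

Number the children of every ad class $1,2,\dots$. The *priority* $\omega(v)$ is the product of these numbers along the path to $v$. Classes with smaller $\omega$ come first.

**POLICY 1 (*Signature*).** A *run* with parameter $T$ starts with blank records. Call a page class $u$ *active* if $T\nu(u)\ge1$. The run has $R$ rounds, each with two stages.

| Stage | Action |
|---|---|
| Selection | For each active $u$, each ad piece and each ad depth, group the ad classes by their signature at $u$. Select the first $\lfloor KT\nu(u)\rfloor$ classes $v$ of every group, or the whole group if it is smaller. |
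| Measurement | Measure every unmeasured block that contains a selected pair $(u,v)$. Use one slot of $\lceil2n_0R^2IKT\rceil$ impressions for each ad piece and page depth $i$. In that slot, an arriving page $s$ is used for a pending measurement of $s_i$, if there is one. |

The run outputs a matching. If $u$ is the deepest active ancestor of $s$, then $s$ receives an ad $a$ whose block $(u,a)$ has the largest record, over all ad pieces. Choices left undefined are arbitrary.

The policy reserves every $(1/\delta)$-th impression, with a uniformly random offset, for successive runs with $T=1,2,4,\dots$. On all other impressions it uses the matching of the last completed run.

Let $\mathrm{Rev}(t)$ be the expected value of $\mu(s,a)$ at impression $t$ under this policy.

**THEOREM 3.1.** *There are an absolute constant $C$ and a factor*

$$\Lambda\le\Big(\frac{R\ln(3N)}{\kappa\varepsilon}\Big)^{CR}$$

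*such that the following hold for all taxonomies, traffic laws, effect laws, links and click scales.*

*(a) For every $n\ge1/\rho$, $\ \mathrm{Opt}(n)\le V(\Lambda\rho n)+5\delta$.*

*(b) For every $T\ge1$ and $t\ge\Lambda T/\rho$, $\ \mathrm{Rev}(t)\ge V(T)-9\delta$.*

*Consequently, for every $n\ge1/\rho$,*

$$V(\rho n/\Lambda)-\varepsilon\ \le\ \mathrm{Opt}(n)\ \le\ V(\Lambda\rho n)+\varepsilon,$$

$$\mathrm{Rev}(t)\ \ge\ \mathrm{Opt}(n)-\varepsilon\qquad\text{for all }t\ge\Lambda^2n.$$

*Proof.* See the appendix.

The factor $\Lambda$ does not depend on the horizon, the click scale, the traffic or the prior. The guarantee also applies to accumulated revenue. Over any $t\ge\Lambda^2n/\varepsilon$ initial impressions, the policy's expected CTR is at least the best achievable over $n$ impressions, less $2\varepsilon\rho$.

## 4 Analysis of Examples

### 4.1 Sparse effects

Take $m$ equally likely pages under one root, and $m^3$ ad groups of $m^3$ ads each. Use the identity link and three effects, each equal to $1/3$ or 0:

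- a page likes an ad group with probability $p$, at resolution $(1,1)$;
- an ad is generally attractive with probability $r$, at resolution $(0,2)$;
- a page likes a particular ad with probability $p'$, at resolution $(1,2)$.

Suppose $rp'\ge m^{-3}$. For an ad with all three effects, $M_1=1/p$ and $M_2=1/(prp')$. Checking the five staircases gives

$$\tau_1=\max\Big\{\frac mp,\ \frac m{p'},\ \frac{\min(m,1/p)}{rp'}\Big\}.$$

The last term is the price of splitting traffic. The pages spread over $\min(m,1/p)$ groups, and each group needs its own search.

*Coarse-to-fine schedules can be expensive.* Let $p=p'=r=m^{-1/2}$. The schedule $(1,1),(0,2),(1,2)$ costs $m^{3/2}$, although there are $m^7$ page-ad pairs. Its first two resolutions are incomparable. Any schedule in which each resolution refines the previous one omits one of them, and costs at least $m^2$.

*Personalizing interferes with pooling.* Let $p=p'=m^{-1/2}$ and $r=1/m$. Any two of the effects cost $m^{3/2}$, but all three cost $m^2$. By Theorem 3.1, if $\rho n=m^h$ with $3/2<h<2$, then $\mathrm{Opt}(n)\to2/3$. No adaptive policy avoids this interference.

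### 4.2 The limiting learning curve

Fix $D$, $E$ and a common link $\varphi$, and let $m\to\infty$. Take regular trees and uniform traffic. Let there be $m^{\alpha_k+o(1)}$ page classes at depth $k$ and $m^{\beta_l+o(1)}$ ad classes at depth $l$, where $0=\alpha_0<\dots<\alpha_D$ and $0<\beta_1<\dots<\beta_E$.

Let the effects at resolution $(i,j)$ be distributed as $f_{ij}(\log_m(1/U))$, with $U$ uniform on $(0,1)$. Here the $f_{ij}$ are nonnegative, continuous and strictly increasing, and their suprema sum to at most 1. Taking $f_{ij}(x)=\sigma_{ij}\sqrt x$ on $[0,\beta_E]$ gives Gaussian-type tails.

For $h>0$ different from every $\alpha_k$, let $d=\max\{k:\alpha_k<h\}$. For an array $x$ and a set $X$ of resolutions, write $x\langle X\rangle=\sum_{c\in X}x_c$. Let $\mathcal X(h)$ consist of the nonnegative arrays that vanish for $i>d$ and satisfy two conditions:

1. $x\langle[d,e]\rangle\le\beta_e$ for every $e$.
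2. Every staircase $\lambda\ne[d,E]$ omits some $(k,l)\in[d,E]$ such that, for all $e\ge l$,
$$\alpha_k+\beta_l-\beta_e+x\langle[d,e]\rangle-x\langle\lambda\cap[k,l]\rangle\le h.$$

The first condition says that such an ad exists, and the second that it can be found.

**COROLLARY 4.1.** *If $\rho n=m^{h+o(1)}$, then*

$$\mathrm{Opt}(n)\ \longrightarrow\ v(h):=\varphi\Big(\max_{x\in\mathcal X(h)}\sum_{i,j}f_{ij}(x_{ij})\Big).$$

*With $\varepsilon=1/\ln m$, $\mathrm{Rev}(n)$ has the same limit.*

## 5 Related Work

The closest Bayesian work after [16] analyzes Thompson sampling with a known Gaussian prior, on a tree of actions [8] or with shared random effects [3]. Those regret bounds grow with the number of nodes or actions and are not accompanied by matching lower bounds. Theorem 3.1 is two-sided, treats both taxonomies, and needs no knowledge of the prior. Bandits with infinitely many arms [4] cover short horizons for a single flat set of arms.

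A second line of work is worst-case. It uses dominance between clusters [5], a hierarchy of similar arms [17], an implicit tree metric [18], or a metric on context-arm pairs [19]. Such assumptions constrain the largest deviation within a block. In Section 4.1, a typical block with more than one cell has a spread of at least $1/3$, yet the taxonomies save a polynomial factor. Context-lumpable bandits [12] study a different structure, in which contexts fall into unknown groups with identical rewards.

With a single page, our problem is a noisy search in a tree with random weights, studied by Karp and Pearl [9a]. For Gaussian weights, Addario-Berry and Maillard [1] located the threshold for polynomial-time search. Our lower bound follows their idea of charging a success to the first query that could have revealed it. With two trees, a pair can be approached through several incomparable blocks, and this leads to the staircases. The difficulty resembles that of the subgraph query problem [6].

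Several tools are borrowed. The moment computation in Lemma A.4 follows the method used for subgraph counts in [9]. Splitting a tree into regular pieces is standard in fractal geometry [10]. Keeping representatives of every observed profile is the idea of MAP-Elites [14], and the product priority is in the spirit of Levin's universal search [11]. To our knowledge, formula (2.1) and both halves of Theorem 3.1 are new.

## 6 Discussion

At fixed depths, the search cost determines how much two taxonomies help, and knowing the prior is worth at most a polylogarithmic factor in time, up to the error $\varepsilon$.

The result has limits. The factor $\Lambda$ is exponential in $R$ and too large for direct use on a deep taxonomy. We do not know whether this dependence is necessary, and we report no experiments. The theorem compares learning curves and does not give an optimal regret constant. The assumption on the links bounds the relative range of the CTRs in a log-linear model. Finally, our effect laws may vary between page classes but not between ad classes of equal depth, whereas [16] fits a separate beta prior to every block.

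## References

[1] L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*, 2, 2019.

[2] D. Agarwal, R. Agrawal, R. Khanna, and N. Kota. Estimating rates of rare events with multiple hierarchies through scalable log-linear models. In *KDD*, 2010.

[3] I. Aouali, B. Kveton, and S. Katariya. Mixed-effect Thompson sampling. In *AISTATS*, 2023.

[4] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 25, 1997.

[5] E. Carlsson, D. Dubhashi, and F. D. Johansson. Thompson sampling for bandits with clustered arms. In *IJCAI*, 2021.

[6] D. Conlon, J. Fox, A. Grinshpun, and X. He. Online Ramsey numbers and the subgraph query problem. In *Building Bridges II*, Springer, 2019.

[7] D. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

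[8] J. Hong, B. Kveton, S. Katariya, M. Zaheer, and M. Ghavamzadeh. Deep hierarchy in bandits. In *ICML*, 2022.

[9] S. Janson, K. Oleszkiewicz, and A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*, 142, 2004.

[9a] R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21, 1983.

[10] T. Keleti and P. Shmerkin. New bounds on the dimensions of planar distance sets. *Geometric and Functional Analysis*, 29, 2019.

[11] L. A. Levin. Universal sequential search problems. *Problems of Information Transmission*, 9, 1973.

[12] C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[14] J.-B. Mouret and J. Clune. Illuminating search spaces by mapping elites. arXiv:1504.04909, 2015.

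[15] R. Motwani and P. Raghavan. *Randomized Algorithms*. Cambridge University Press, 1995.

[16] S. Pandey, D. Agarwal, D. Chakrabarti, and V. Josifovski. Bandits for taxonomies: a model-based approach. In *SDM*, 2007.

[17] R. Sen, A. Rakhlin, L. Ying, R. Kidambi, D. Foster, D. Hill, and I. Dhillon. Top-$k$ eXtreme contextual bandits with arm hierarchy. In *ICML*, 2021.

[18] A. Slivkins. Multi-armed bandits on implicit metric spaces. In *NIPS*, 2011.

[19] A. Slivkins. Contextual bandits with similarity information. *Journal of Machine Learning Research*, 15, 2014.

## Appendix

Four lemmas lead to the proof of Theorem 3.1. Throughout, we use that all pairs of pieces together have at most $RN$ blocks, that $RN2^{-L}\le\delta$, and that $1+\log_2N\le L<H$.

**LEMMA A.1.** *The ads can be partitioned into at most $J$ wide pieces. So can the pages, after removing a set of traffic at most $\delta$.*

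*Proof.* Given a set of leaves, process the levels from the bottom up, refining every part obtained so far. At each node of the current level, split its children in the part into groups whose sizes are distinct powers of 2. The groups smaller than $2H$ hold fewer than $4H$ children in total. Break these into numbered singletons.

Label each leaf by the size of its ancestor's group, or by the number of its ancestor's singleton, and split the part by label. There are at most $4H+L\le5H$ labels. In each new part, all nodes of the current level have the same number of children, which is 1 or at least $2H$. The subtrees of the children stay intact, so lower levels remain regular. For ads this gives at most $(5H)^E\le J$ wide pieces.

For pages, remove those with $\nu(s)<\delta/|\mathcal S|$. Split the rest into at most $L+1$ sets, within each of which $\nu$ varies by at most a factor 2. Apply the construction to each set. On a nontrivial level, a child then has at most $2/(2H)$ of its parent's traffic. There are at most $(L+1)(5H)^D\le J$ pieces. ∎

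**LEMMA A.2.** *In any run, the following all hold with probability at least $1-4\delta$.*

1. *Every block has rarity at least $2^{-L}$.*
2. *Every requested measurement finishes within its slot.*
3. *Let $v,v'$ be classes of equal depth in one ad piece, or any two ads. If $(u,v)$ and $(u,v')$ are measured and the record of $(u,v')$ is at least that of $(u,v)$, then $\bar W(u,v')\ge\bar W(u,v)-\gamma/4$.*
4. *Let $S_u$ be the set of pages whose deepest active ancestor is $u$, and let $d$ be the depth of $u$. For every $u$ and every ad $a$,*
$$\sum_{s\in S_u}\nu(s)\big(\mu(s,a)-\mu_d(s,a)\big)\ge-\eta\,\nu(u).$$

*Proof.* Item 1 fails with probability at most $RN2^{-L}\le\delta$.

For item 2, fix a round, an ad piece and a page class $u$. At most $RIKT\nu(u)$ selected pairs have their page class at or below $u$. Each requires at most $R$ measurements at $u$. So the expected number of arrivals from $u$ in its slot is at least twice the number needed. If any are needed, then $u$ is active and this expectation is at least $10H$. The Chernoff bound [7] gives failure probability at most $e^{-H}$. A union bound gives $R^2Ne^{-H}\le\delta$.

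Next fix a block $(u,v)$ of resolution $(k,l)$. Let $\bar\mu(u,v)$ be the average of $\mu$ over it, with pages weighted by traffic and ads weighted equally. Condition on the effects of the blocks containing $(u,v)$. The conditional mean of $\bar\mu(u,v)$ is $\psi(\bar W(u,v))$, where

$$\psi(y)=\sum_{s\text{ below }u}\frac{\nu(s)}{\nu(u)}\,\mathbb E\,\varphi_s(y+\xi_s).$$

Here $\xi_s$ is distributed as the sum of the effects of a pair $(s,a)$ at resolutions outside $[k,l]$. The function $\psi$ has slope at least $\kappa$, and it is the same for the classes $v,v'$ of item 3.

Changing one of the remaining effects changes $\bar\mu(u,v)$ by at most the fraction of $(u,v)$ that its block covers. At each resolution outside $[k,l]$, these fractions sum to 1, and by wideness each is at most $1/H$. Their squares therefore sum to at most $R/H$ in total.

McDiarmid's inequality [13] bounds the probability of a deviation larger than $x$ by $2\exp(-2x^2/\sum c_i^2)$, when changing the $i$-th independent variable changes the function by at most $c_i$. Hence

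$$\Pr\big(|\bar\mu(u,v)-\psi(\bar W(u,v))|>\eta/2\big)\le2e^{-\eta^2H/(2R)}\le2e^{-2L}.$$

The same argument applies to the sum in item 4, divided by $\nu(u)$. All these bounds hold together except with probability $4RNe^{-2L}\le\delta$.

Given the effects, a measurement consists of $n_0$ independent clicks of mean $\rho\bar\mu(u,v)$. By Bernstein's inequality [7], its normalized average misses $\bar\mu(u,v)$ by more than $\eta/2$ with probability at most $2e^{-n_0\rho\eta^2/10}\le2e^{-2L}$. Each block is measured at most once, so these failures total at most $\delta$.

Outside these events, every record lies within $[-2\eta,\eta]$ of $\psi(\bar W)$. Item 3 follows because $3\eta/\kappa=\gamma/4$. ∎

**LEMMA A.3.** *Fix a run with parameter $T$ and a page $s$ with deepest active ancestor $s_d$. Let $\hat a$ be the ad that the run assigns to $s$. Outside the failure event of Lemma A.2 and a further event of probability at most $\delta$,*

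$$\mu_d(s,\hat a)\ge\mu_d(s,a)-\delta\quad\text{for every ad }a\text{ with }\tau_d(s,a)\le(R/\delta)^RT.$$

*Proof.* Fix an ad piece. For $c=(i,j)\in[d,E]$, let $W_c$ have the law of the effect of $s_i$ with an ad class of depth $j$.

*Step 1: stable thresholds.* Let $\theta$ be an array of multiples of $\gamma$ in $[0,1]$, and put $p_c=\Pr(W_c\ge\theta_c)$. Call $\theta$ *admissible* if

$$p_c>0\ \text{ and }\ \Pr(W_c\ge\theta_c-\gamma)\le2p_c\ \text{ for all }c,\qquad \tau_d(s,p)\le(R/\delta)^RT.$$

The admissible arrays form a deterministic set of size at most $(1/\gamma+1)^R$.

Let $a$ be as in the statement. Round each of its effects down to a multiple of $\gamma$, and keep lowering it by $\gamma$ while the factor-2 condition fails. Each lowering more than doubles a probability that starts at $2^{-L}$ or above, and the condition holds at 0. So there are at most $L$ lowerings. The resulting $p_c$ are at least the rarities of $a$. By monotonicity of $\tau_d$ we obtain an admissible $\theta$ with

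$$W(s_i,a_j)-(L+1)\gamma\le\theta_{ij}\le W(s_i,a_j).\tag{A.1}$$

*Step 2: a target of small priority.* Fix any admissible $\theta$. An ad class $v$ of depth $j$ *passes* if $W(s_i,v)\ge\theta_{ij}$ for all $i\le d$. Classes pass independently, with probability $Q_j=\prod_ip_{ij}$. A class is *viable* if it passes and either is a leaf or has a viable child. The probability $\sigma_j$ of being viable satisfies $\sigma_E=Q_E$ and

$$\sigma_j=Q_j\big(1-(1-\sigma_{j+1})^{b_{j+1}}\big)\ge\tfrac12Q_j\min(1,b_{j+1}\sigma_{j+1}).\tag{A.2}$$

If the root has a viable child, define the target ad $a^*$ by always moving to the first viable child. Given $a^*_{j-1}$, the number of $a^*_j$ among its siblings is a geometric variable conditioned to be at most $b_j$. Its mean is at most $m_j=\min(b_j,1/\sigma_j)$. So, given that $a^*$ exists, $\omega(a^*_l)$ has mean at most $m_1\cdots m_l$.

We have $m_1\sigma_1\le1$, and (A.2) gives $m_j\sigma_j\le2\sigma_{j-1}/Q_{j-1}$ for $j\ge2$. By induction,

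$$m_1\cdots m_e\,\sigma_e\le\frac{2^{e-1}}{Q_1\cdots Q_{e-1}}.$$

Given $l$, let $e\ge l$ be the first index with $e=E$ or $b_{e+1}\sigma_{e+1}\ge1$. Then $\sigma_e\ge Q_e/2$, and $m_j=b_j$ for $l<j\le e$. Therefore

$$m_1\cdots m_l\le\frac{2^eB_l}{B_e\,p([d,e])}\le2^EM_l,$$

where $M_l$ is computed from $p$. By Markov's inequality, except with probability $E/g$, either $a^*$ does not exist or

$$\omega(a^*_l)\le g2^EM_l\quad\text{for all }l.\tag{A.3}$$

*Step 3: few rivals.* For each staircase $\lambda\ne[d,E]$, fix a minimizer $(k,l)$ in (2.1) for the array $p$. A class $v$ of depth $l$ is a *rival* if $\omega(v)\le g2^EM_l$ and

$$W(s_i,v_j)\ge\theta_{ij}-\gamma\quad\text{for all }(i,j)\in\lambda\cap[k,l].$$

Summing over the first $l-1$ child numbers shows that at most $x(1+\ln N)^{l-1}\le xL^E$ classes of depth $l$ have priority at most $x$. The expected number of rivals is thus at most

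$$g2^EL^EM_l\cdot2^Rp(\lambda\cap[k,l])\le g(4LR/\delta)^R\,T\nu(s_k).$$

Except with probability $1/g$, there are at most $KT\nu(s_k)$ rivals.

Summed over ad pieces, admissible arrays and staircases, the exceptions in Steps 2 and 3 have probability at most $J(1/\gamma+1)^R(E+2^R)/g\le\delta$. Assume that none occurs.

*Step 4: the target is measured.* Take $\theta$ from (A.1). The target $a^*$ exists, because every non-root ancestor of $a$ passes. Suppose that at the start of a round, the blocks $(s_i,a^*_j)$ have been measured for all $(i,j)$ in a staircase $\lambda\ne[d,E]$. Let $(k,l)$ be the minimizer fixed for $\lambda$.

Let $v$ have the same signature as $a^*_l$ at $s_k$. By Lemma A.2(3), their sums $\bar W$ differ by at most $\gamma/4$ at every resolution in $\lambda\cap[k,l]$. This set is a staircase, and

$$W_{ij}=\bar W_{ij}-\bar W_{i-1,j}-\bar W_{i,j-1}+\bar W_{i-1,j-1},$$

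where terms outside the grid are zero. So their effects on this set differ by at most $\gamma$.

If also $\omega(v)\le\omega(a^*_l)$, then (A.3) shows that $v$ is a rival. Hence $a^*_l$ is among the first $\lfloor KT\nu(s_k)\rfloor$ classes of its group, and it is selected. The measured staircase grows to $\lambda\cup[k,l]$, which is strictly larger. Starting from the empty staircase, $(s_d,a^*)$ is measured within $R$ rounds.

By Lemma A.2(3) and (A.1),

$$\bar W(s_d,\hat a)\ge\bar W(s_d,a^*)-\gamma/4\ge\bar W(s_d,a)-R(L+2)\gamma=\bar W(s_d,a)-\kappa\delta.$$

The slope bound on $\mu_d$ completes the proof. ∎

**LEMMA A.4.** *Let $T\ge\rho n$. Let $d(s)$ be the largest $d$ with $T\nu(s_d)\ge1$, if there is one. Put $X=3J^2R^3L^2(4L+4)^R/\delta$. For any policy, the pair $(s,a)$ at impression $n+1$ satisfies*

$$\Pr\big(d(s)\text{ exists and }\tau_{d(s)}(s,a)>XT\big)\le2\delta.$$

*Proof.* Except with probability $\delta$, all rarities are at least $2^{-L}$.

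*Step 1: a witness.* Suppose that this holds and that $\tau_d(s,a)>XT$, where $d=d(s)$. Round the rarities of $(s,a)$ up to powers of 2, obtaining an array $y$. Then $\tau_d(s,y)>X'T$, where $X'=2^{-R}X$.

Let $\lambda$ attain the maximum in (2.1), and let $j_0$ be the least ad depth with $(d,j_0)\notin\lambda$. Choose $e\ge j_0$ to minimize $B_e\,y([d,e])$. Replace $\lambda$ by $\lambda\cap[d,e]$, and put $\Gamma=[d,e]\setminus\lambda$. The set $\Gamma$ is upward closed in $[d,e]$ and contains $(d,e)$.

Every $(k,l)\in\Gamma$ has $j_0\le l\le e$, so the maximum defining $M_l$ is attained at $e$. Rearranging (2.1) gives

$$\nu(s_k)\,\frac{B_e}{B_l}\,y(\lambda\setminus[k,l])<\zeta:=\frac1{X'T\,y(\Gamma)}\qquad\text{for all }(k,l)\in\Gamma.\tag{A.4}$$

A *witness* consists of the pair of pieces, $(d,e)$, $\lambda$, and the restriction of $y$ to $[d,e]$. There are at most $J^2R\,2^R(L+1)^R$ witnesses. Fix one.

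Let $S'$ be the deterministic set of pages in its page piece that have $d(s)=d$ and satisfy (A.4). We may assume that $S'$ is nonempty. A *candidate* is a pair $(s,w)$, with $s\in S'$ and $w$ an ad class of depth $e$. Its *weight* is $\nu(s)$. It is *good on* a set of resolutions if, at each $c$ in that set, its block has rarity at most $y_c$.

It suffices to show that the policy plays a candidate good on all of $[d,e]$ with probability at most $3R^2L^2/X'$. Summing over witnesses then gives $\delta$.

*Step 2: no block holds much promising weight.* For a block $(u,v)$ with resolution in $\Gamma$, let $Z(u,v)$ be the total weight of the candidates inside it that are good on $\lambda$. We claim that

$$\mathbb E\,Z(u,v)^L\le(RL^2\zeta)^L.\tag{A.5}$$

Expand the power as a sum over sequences of $L$ candidates. For a candidate $(s,w)$ in a sequence, let $k\le d$ be the largest depth at which $s_k$ equals $u$ or is an ancestor of an earlier page. Define $l\le e$ in the same way for $w$ and $v$. Then $(k,l)\in\Gamma$.

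The blocks of this candidate at resolutions in $\lambda\setminus[k,l]$ belong to no earlier candidate. They contribute an independent factor of at most $y(\lambda\setminus[k,l])$ to the probability that the whole sequence is good on $\lambda$.

Given the earlier candidates, there are at most $R$ choices of $(k,l)$, and then at most $L^2$ choices of $(s_k,w_l)$. The candidates inside $(s_k,w_l)$ weigh at most $\nu(s_k)B_e/B_l$. By (A.4), summing over the current candidate contributes at most $RL^2\zeta$. Summing from the last candidate to the first proves (A.5).

Let $Z_{\max}$ be the largest $Z(u,v)$. Then

$$\mathbb E\,Z_{\max}\le(RN)^{1/L}RL^2\zeta\le2RL^2\zeta.$$

*Step 3: the first touch.* Generate clicks in two stages. Each impression is independently *attended* with probability $\rho$. An attended impression is clicked with probability $\mu$, and an unattended one is never clicked.

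An attended impression *opens* a block of our pair of pieces if its CTR involves any of the original effects merged into that block. It opens at most one block at each resolution. This is true even if the impression lies outside the two pieces.

Give the policy extra information. At the start, reveal all original effects that belong to no block of the pair, and all those at resolutions in $\lambda$. After each impression, reveal whether it was attended, and reveal the original effects in the blocks it opened.

Every observation now depends only on revealed effects. By the principle of deferred decisions [15], the unopened blocks with resolution in $\Gamma$ keep their independent prior laws given the history. Also, $Z_{\max}$ is known from the start.

A candidate is *touched* when one of its blocks with resolution in $\Gamma$ is opened for the first time and none was opened earlier. Condition on the history before an impression, and on its page, its ad and whether it is attended. This determines the candidates that it touches. Those that are good on $\lambda$ weigh at most $RZ_{\max}$. Each of them is good on $\Gamma$ with conditional probability at most $y(\Gamma)$.

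The expected weight of the candidates that are touched in the first $n$ impressions and are good on $[d,e]$ is therefore at most

$$\rho n\cdot R\,\mathbb E[Z_{\max}]\cdot y(\Gamma)\le2R^2L^2/X'.$$

The page at impression $n+1$ is independent of the past. So this also bounds the probability of playing such a candidate.

If the candidate played is untouched, it is good on $\Gamma$ with probability at most $y(\Gamma)$. By (A.4) at $(d,e)$,

$$y(\Gamma)<\frac1{X'T\nu(s_d)}\le\frac1{X'}.$$

Adding the two cases gives $3R^2L^2/X'$, as required. ∎

**Proof of Theorem 3.1.**

*(a)* Put $T=JR\rho n/\delta^2$. Call a page *exceptional* if it lies in no piece, or if it has an original ancestor at which its piece carries less than a fraction $\delta/(JR)$ of the traffic. Summing over pieces and original depths shows that exceptional pages have traffic at most $2\delta$.

Let $s$ be any other page. Its piece has traffic at least $\delta/(JR)\ge1/T$, so $d=d(s)$ exists. If $s_d$ is a leaf, then $\mu_d(s,\cdot)=\mu(s,\cdot)$.

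Otherwise, consider the highest original node merged into $s_{d+1}$. Its total traffic is less than $JR/(\delta T)$. So with probability at least $1-\delta$, none of the first $n$ impressions is both attended and below this node. This event is independent of the effects. On it, the ad $a$ chosen for $s$ does not depend on the effects of $s$ beyond depth $d$. In both cases,

$$\mathbb E\,\mu(s,a)\le\mathbb E\,\mu_d(s,a)+\delta.$$

Averaging over pages and applying Lemma A.4 gives $\mathrm{Opt}(n)\le V(XT)+5\delta$. This proves (a) for any $\Lambda\ge XJR/\delta^2$.

*(b)* Consider a run with parameter $T$, and a page $s$ whose term in $V(T)$ is positive. Let $k$ attain the maximum over depths in (2.3). Since $\tau_k\ge1/\nu(s_k)$, the class $s_k$ is active. Let $s_d$, with $d\ge k$, be the deepest active ancestor of $s$.

Let $a^\circ$ attain the inner maximum in (2.3), when the set is nonempty, with ties broken in a fixed order. It depends only on effects at page depths at most $k$. So $\mu_d(s,a^\circ)$ and $\mu_k(s,a^\circ)$ have the same expectation, where both are read as 0 if $a^\circ$ does not exist. Moreover, except with probability $\delta$, all rarities of $a^\circ$ at depths $k+1,\dots,d$ exceed $\delta/R$.

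In that case $\tau_d(s,a^\circ)\le(R/\delta)^RT$. To see this, take a staircase $\lambda\ne[d,E]$.

- If $\lambda$ does not contain $[k,E]$, use the minimizer for $\lambda\cap[k,E]$ in $\tau_k$. The extra rows multiply $M_l$ by at most $(R/\delta)^R$.
- If $\lambda$ contains $[k,E]$, use $(d,E)$. By (2.2), its cost is at most $(R/\delta)^R/\nu(s_d)\le(R/\delta)^RT$.

Lemma A.3 therefore applies to $a^\circ$. Let $\Omega$ be the event of Lemma A.2. We lose $4\delta$ for its failure, $\delta$ for the extra rarities, and $2\delta$ in Lemma A.3. Summing over pages with an active ancestor,

$$\mathbb E\Big[\mathbf 1_\Omega\sum_s\nu(s)\,\mu_{d(s)}(s,\hat a(s))\Big]\ge V(T)-7\delta.$$

All pages of $S_u$ receive the same ad. So by Lemma A.2(4), replacing $\mu_{d(s)}$ by $\mu$ loses at most $\eta\sum_u\nu(u)\le R\eta\le\delta$. The run's matching thus has expected value at least $V(T)-8\delta$.

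A run has a deterministic length, at most $R^2J\lceil2n_0R^2IKT\rceil\le\Lambda_0T/\rho$, where $\Lambda_0=18R^4JHIK$. For any real $T\ge1$ and $t\ge6\Lambda_0T/(\rho\delta)$, the last run completed before impression $t$ has parameter at least $T$. Impression $t$ is reserved for exploration with probability $\delta$. Since $V$ is nondecreasing, $\mathrm{Rev}(t)\ge V(T)-9\delta$.

Take $\Lambda=\max(XJR/\delta^2,\ 6\Lambda_0/\delta)$. Each of $1/\delta$, $L$, $1/\gamma$, $1/\eta$ and $H$ is at most an absolute power of $z=R\ln(3N)/(\kappa\varepsilon)\ge2$. Hence $\Lambda\le z^{CR}$.

The two consequences follow from $14\delta\le\varepsilon$, from $\mathrm{Opt}(n)\ge\mathrm{Rev}(n+1)$, and from $V(T)=0$ for $T<1$. ∎

**Proof of Corollary 4.1.** With $\varepsilon=1/\ln m$, both taxonomies are wide for large $m$, and $\Lambda=m^{o(1)}$.

In condition 2 defining $\mathcal X(h)$, the constant term is at most $\alpha_d<h$. So multiplying an array by a factor $c<1$ creates slack in both conditions, uniformly over $\mathcal X(h)$. Similarly, an array that violates the conditions by $o(1)$ satisfies them after multiplication by $1-o(1)$. Thus $v$ is continuous at $h$. By Theorem 3.1 and the monotonicity of $V$, it suffices to show that $V(m^h)\to v(h)$ for every such $h$.

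The rarity of a block is its variable $U$. Write $x_{ij}=\log_m(1/U)$. Condition 2 is then the logarithm of $\tau_d\le m^h$, up to $o(1)$.

For the upper bound, a product of at most $R$ independent uniforms is below $y$ with probability at most $y(1+\ln(1/y))^R$. By a union bound over ad classes, for a given page every ad satisfies condition 1 up to $o(1)$, with probability tending to 1.

If also $\tau_k(s,a)\le m^h$, then $k\le d$. Replace the rows beyond $k$ by zeros. The two cases in the proof of (b) show that this array satisfies condition 2 up to $o(1)$. Each effect that is averaged out in $\mu_k$ tends to $f_{ij}(0)$ in probability. Hence $\mu_k(s,a)\le v(h)+o(1)$.

For the lower bound, take a maximizer $x\in\mathcal X(h)$ and $c<1$. Count the ad classes at depth $e$ whose rarities lie in $[m^{-cx_{ij}}/2,\ m^{-cx_{ij}}]$ throughout $[d,e]$. These counts form a branching process with binomial offspring. By condition 1, the mean at depth $e$ is at least $m^{(1-c)\beta_e-o(1)}$, which tends to infinity.

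Chebyshev's inequality, applied level by level, shows that such an ad exists with probability tending to 1. Its search cost is at most $m^h$ for large $m$. Letting $c\uparrow1$ completes the proof. ∎
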